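# The Statistical Depth of Normalized Residual Networks: Nearly Matching Bounds for Every Profile of Branch Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng et al. (2026) prove that deepening a normalized residual network lowers test risk whenever the gain exceeds a generalization penalty. Their penalty charges every parameter the logarithm of the largest layer sensitivity $\Lambda_l$. We determine how far it can be reduced for post-normalized ReLU networks of width $N$ with arbitrary branch scales up to $1/2$. The answer is governed by the solution of
$$D=\sum_{l}\log\bigl(1+\Lambda_l\sqrt D\bigr).$$
The number of points shattered at constant margin is $O(N^2D\log 2D)$. For every $\eta>0$ it is at least $N^{2-\eta}D/\mathrm{polylog}(ND)$, once $N$ and $D$ exceed a polylogarithmic threshold. For $L$ blocks of scale $\tau\log L/L$, the depth exponent is therefore exactly $\min\{1,4\tau\}$, whereas it is at most $2\tau$ without normalization. At a common scale $s\ge C\log(NL)/L$ the capacity is $\Theta(sN^2L^2)$, and the known bound has the right order. Reversing the order of the scales can change the capacity by a factor $L^{1/2+o(1)}$.

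## 1 Introduction

A deeper network can represent more functions, and it needs more data to choose among them. Cheng et al. [1] formalize this tradeoff for normalized residual networks through the inequality
$$R(f_{\rm new})\le R(f^*_{\rm old})-\Delta_R-\Delta_{\rm ERM}+2\epsilon_M .$$
Here $\Delta_R$ and $\Delta_{\rm ERM}$ are the gains from representation and optimization, and $M$ is the sample size. Their Lemma 1 gives a penalty $\epsilon_M$ of order $\sqrt{d\,\Gamma_{\rm arch}/M}$, where $d$ counts parameters and $\Gamma_{\rm arch}$ contains $\log\max_l\Lambda_l$. Their conclusions about how data must grow with depth rest on this upper bound.

We ask how much of the penalty is necessary. The analysis follows the chain
$$\text{branch scales}\;\longrightarrow\;\text{layer sensitivities}\;\longrightarrow\;\text{statistical depth }D.$$
A highly sensitive layer can store about $\log\Lambda_l$ labels per parameter. Weakly sensitive layers store labels only collectively, and each counts as a fraction $\Lambda_l\sqrt D$ of a layer.

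There are three results. First, $d\,\Gamma_{\rm arch}$ can be replaced by $N^2D$, up to logarithms. This quantity can stay bounded as the depth tends to infinity. Second, the replacement is nearly optimal for each individual profile of scales. Third, the remaining penalty is a real loss: an expansion satisfying both conditions of [1] can increase test risk by a comparable amount.

## 2 Related Work

Parameter-counting bounds with a logarithmic Lipschitz factor appear in [1, 2]. Depth-independent bounds for residual networks are known under Frobenius constraints [3] and for weights that vary smoothly with depth [4]. Spectral bounds for feedforward networks are given in [5, 6]. The closest lower bounds either allow unrestricted weights [7, 8] or are linear in the width [9]. We know of no earlier bounds that match as a function of the branch scales. Appendix A gives a comparison.

Several tools are borrowed. The upper bound applies Maurey's sampling method [10] to whole blocks, in the manner of stochastic depth [11] and of the sampled residual flows in [12]. The lower bounds use bit extraction [7], Cantor encodings [13], correlation-matrix memories [14], and local decoding of Reed–Muller codes [15].

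## 3 Notation and Assumptions

Let $\sigma$ be the ReLU and let $\|\cdot\|$ denote the Euclidean or spectral norm. The letters $c,C,C_0,C_1$ denote positive absolute constants, and $c,C$ may change between occurrences. Write $\mathcal N(u)=u/\|u\|$, which is RMSNorm rescaled to the unit sphere.

**Assumption 1 (architecture).** Fix scales $s_1,\dots,s_L\in(0,1/2]$. The class $\mathcal H$ consists of the maps $f(x)=\langle e_1,z_L\rangle$ on unit vectors $x\in\mathbb R^N$, where
$$z_0=x,\qquad z_l=\mathcal N\bigl(z_{l-1}+h_l(z_{l-1})\bigr),\qquad h_l(z)=s_lV_l\,\sigma(W_lz),$$
and $V_l,W_l\in\mathbb R^{N\times N}$ have spectral norm at most $1$.

This class satisfies Assumption 4 of [1], with $r_{\min}=1/2$ and $d=2N^2L$. By homogeneity, $z_l=\mathcal N(u_l)$, where $u_0=x$ and $u_l=u_{l-1}+h_l(u_{l-1})$.

**Sensitivities.** Define
$$g_l=\frac{1+s_l}{1-s_l},\qquad \kappa_l=\prod_{k>l}g_k,\qquad \kappa=\kappa_0,\qquad \Lambda_l=\frac{s_l}{1-s_l}\,\kappa_l .$$
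Up to a factor $\sqrt2$, this is the $\Lambda_l$ of [1], evaluated with the normalization constant $c_l=1/(1-s_l)$. We will use
$$e^{2s_l}\le g_l\le 9^{s_l}\le3,\qquad 2\Lambda_l=\kappa_{l-1}-\kappa_l. \tag{1}$$
The *total scale* of a set of layers is the sum of their $s_l$.

**Statistical depth.** Let $\Phi(t)=\sum_l\log(1+\Lambda_l\sqrt t)$, and let $D$ be the least $t\ge1$ with $\Phi(t)\le t$. Since $\Phi(t)/t$ is continuous and decreasing, $\Phi(D)=D$ whenever $D>1$. The *mass* of layer $l$ is $\mu_l=\min\{1,\Lambda_l\sqrt D\}$. Since $\log(1+t)\ge\frac12\min\{1,t\}$,
$$\sum_l\mu_l\le2D. \tag{2}$$

**Capacity.** Points $x_1,\dots,x_m$ are *shattered* if for every $y\in\{\pm1\}^m$ some $f\in\mathcal H$ has $y_if(x_i)\ge1/2$ for all $i$. The largest such $m$ is $\mathrm{Cap}(\mathcal H)$. We write $\hat{\mathfrak R}_S$ for empirical Rademacher complexity.

## 4 Main Results

**Theorem 1 (Upper bound).** For every profile of scales and every sample $S$ of size $M$,
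$$\mathrm{Cap}(\mathcal H)\le CN^2\bigl(D+\min\{L,D\}\log 2D\bigr),\qquad \hat{\mathfrak R}_S(\mathcal H)\le C\sqrt{\frac{N^2D}{M}}\,\log^{3/2}(2M).$$

**Theorem 2 (Lower bound for every profile).** For each $\eta\in(0,1)$ there is $A=A(\eta)$ with the following property. Put $\omega=\log(3ND)$. If $\min\{N,D\}\ge A\omega^A$, then
$$\mathrm{Cap}(\mathcal H)\ge\frac{N^{2-\eta}D}{A\,\omega^{A}} .$$

**Corollary 3 (Scaling regimes).** In (b) and (d), let $L\to\infty$ with $N=\lceil L^\nu\rceil$ for any fixed $\nu>0$.

- (a) If the total scale is at most $1$, then $\mathrm{Cap}(\mathcal H)\le CN^2$ at every depth.
- (b) If $s_l=\tau\log L/L$ for a fixed $\tau>0$, then $\mathrm{Cap}(\mathcal H)=N^2L^{\min\{1,4\tau\}+o(1)}$. With normalization removed, the capacity is at most $N^2L^{2\tau+o(1)}$.
- (c) If $N\ge16$ and $s_l=s\ge C\log(NL)/L$, then $\mathrm{Cap}(\mathcal H)=\Theta(sN^2L^2)=\Theta(d\log\kappa)$.
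- (d) If $s_l=1/(4l)$, then $\mathrm{Cap}(\mathcal H)=N^2L^{1/2+o(1)}$. The same scales in reverse order give $N^2L^{1+o(1)}$.

Theorems 1–3 of [1] use $\epsilon_M$ only as a uniform deviation bound. By symmetrization, contraction and our Theorem 1, they remain valid for this architecture with
$$\epsilon_M=CL_\ell\sqrt{N^2D/M}\,\log^{3/2}(2M)+CB_\ell\sqrt{\log(2/\delta)/M}. \tag{3}$$
Here the loss is $L_\ell$-Lipschitz with values in $[0,B_\ell]$, and $D$ is that of the expanded class. The next result limits any further improvement.

**Theorem 4 (The penalty is incurred).** Let $N\ge2$ and $\mathcal H_{\rm old}=\mathcal H$, with $\mathrm{Cap}(\mathcal H)\ge1$. Let $\mathcal H_{\rm new}$ have one additional block on top. For every $M$ there are a distribution, a $2$-Lipschitz loss with values in $[0,1]$, and a fixed reference model $f^*_{\rm old}\in\mathcal H_{\rm old}$ with the following properties. The first-order descent condition of [1] (Condition 1) holds. With probability at least $1/40$, every empirical risk minimizer $f_{\rm new}$ over $\mathcal H_{\rm new}$ satisfies
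$$R(f_{\rm new})\ge R(f^*_{\rm old})+c\min\Bigl\{1,\sqrt{\mathrm{Cap}(\mathcal H)/M}\Bigr\}.$$

An empirical risk minimizer satisfies the selection rule of [1] (Condition 2). Adding a top block changes $D$ by at most a constant factor (Section 6). Hence, under the hypothesis of Theorem 2 and for $M\ge N^2D$, the penalty (3) is optimal up to $N^{\eta}$ and logarithmic factors.

## 5 Proof Roadmap

**Weak layers can be sampled.** We keep layer $l$ with probability about $\mu_l$ and rescale it to remove the bias. About $D$ layers survive. The output variance is bounded by a multiple of $\sum_l\Lambda_l^2(1/\mu_l-1)$, which is $O(1)$ by (2). See Appendix B.

**Every sensitivity is attainable.** On nonnegative states, one block can expand a register by $1+s_l$ and contract all other coordinates by $1-s_l$. Normalization turns this into a gain of $g_l$. We interleave such amplifying layers with layers that write to the register. See Appendix C.

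**Strong layers store digits.** A layer with $\Lambda_l\ge e^B$ stores $\Omega(N^2)$ numbers with $\Omega(B)$ digits each. The last layers of the network read the digits using constant total scale per digit. See Appendix D.

**Weak layers store codewords in superposition.** We let $K$ groups of layers, each of sensitivity about $K^{-1/2}$, jointly retrieve one of about $NK$ vectors. A single coordinate of that vector would give margin only $N^{-1/2}$. We therefore store Reed–Muller codewords and run all local decoders in parallel. See Appendix E.

Appendix F shows that every profile supports one of these two constructions.

## 6 Roles of Depth, Width, and Data

**Depth.** The cost of new blocks depends on where they are inserted. Consider first any number of blocks of total scale at most $1$, placed on top. By (1), the old sensitivities grow by at most $9$ and the new ones sum to at most $4$. Concavity gives
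$$\Phi_{\rm new}(169D)\le117D+52\sqrt D\le169D,$$
so $D\le D_{\rm new}\le169D$. Now place $k\ge2$ blocks of scale $1/k$ at the bottom. Each has sensitivity at least $\kappa/k$, so (2) gives $D_{\rm new}\ge\min\{k/2,\kappa^2/4\}$.

**Width.** In the range of Theorem 2, width contributes an essentially quadratic factor that is separate from the depth profile. Polylogarithmic width already suffices to attain the dependence on $D$ up to logarithms.

**Data.** Parameter count can misstate the data requirement in either direction. With polynomial width, scale $1/L$ requires at most about $d/L$ samples for a fixed accuracy. Scale $L^{-1/2}$ requires about $d\sqrt L$, and constant scale requires about $dL$. The extra depth factor in the data requirement of [1] is thus necessary at constant scale.

## 7 Discussion and Conclusion

The sensitivities of [1] determine the statistical cost of depth, provided they are combined through $D$ rather than through their maximum. The capacity bounds also survive the usual stabilizer. With $\mathcal N(u)=u/\sqrt{\|u\|^2+\epsilon_{\rm eng}}$ and $\epsilon_{\rm eng}\le3/16$, directions are unchanged and all radii stay in $[1/2,1]$ by induction. The upper bound on capacity then holds as stated, and the lower bounds hold at margin $1/4$.

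The results are worst-case statements about bias-free ReLU branches under spectral constraints. They do not describe the solutions selected by gradient descent. We leave open whether the loss $N^\eta$ is necessary, and what the width dependence is when $D$ is bounded.

## Appendix A. Related Work

| Prior work | Result | What is added here |
|---|---|---|
| Cheng et al. [1]; Long and Sedghi [2] | Upper bound of parameters times a log-Lipschitz factor | A sharper bound for every profile, and a regime where theirs is tight |
| Yun et al. [3]; Marion [4] | Depth-free upper bounds under Frobenius or smoothness constraints | Spectral constraints only, and the exact exponent with which depth returns |
| Bartlett et al. [5]; Shamir [6] | Spectral upper bounds for feedforward networks | Dependence on residual scales and normalization |
| Bartlett et al. [7]; Ni et al. [8] | VC lower bounds with unrestricted weights | Constant margin with near-identity blocks |
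| Golowich et al. [9] | Spectral lower bound linear in width | Nearly quadratic width, multiplied by $D$ |

## Appendix B. Proof of Theorem 1

Fix a sample $S$, and let $\|\cdot\|_S$ be the root mean square over $S$. We show that for $\epsilon\le1/4$ the class has a $22\epsilon$-cover of log-size at most
$$CN^2\bigl(D+\min\{L,D/\epsilon^2\}\log(3D/\epsilon)\bigr). \tag{4}$$
We use $\|\mathcal N(u)-\mathcal N(u')\|\le2\|u-u'\|/\|u\|$, with the convention $\mathcal N(0)=0$.

**Step 1: Round the weights.** Move $V_l$ and $W_l$ by at most $\delta_l$ within the unit spectral ball. Then $u_L$ moves by at most $2\delta_ls_l\|u_{l-1}\|\prod_{k>l}(1+s_k)$, while $\|u_L\|\ge\|u_{l-1}\|\prod_{k\ge l}(1-s_k)$. So $f$ moves by at most $4\delta_l\Lambda_l$.

Take $\delta_l=\epsilon/(D\max\{1,\Lambda_l\})$ and round one layer at a time. By (2), the total error is at most $(4\epsilon/D)\sum_l\min\{1,\Lambda_l\}\le8\epsilon$. By the volume bound, the net for layer $l$ has log-size at most
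$$2N^2\bigl(\log(3D/\epsilon)+\log(1+\Lambda_l)\bigr).$$
All layers with $\Lambda_l\le1$ use the same net. From now on $f$ denotes the rounded network.

**Step 2: Sample the layers.** Call $l$ *heavy* if $\mu_l\ge\epsilon^2$, and set $p_l=1$. There are at most $2D/\epsilon^2$ heavy layers. For each other, *light*, layer choose $p_l\in(\mu_l/2\epsilon^2,\ \mu_l/\epsilon^2]$ so that $s_l/p_l$ is an integer power of two. Put $w_l=\Lambda_l^2(1/p_l-1)$. Light layers have $\Lambda_l=\mu_l/\sqrt D$, so (2) gives
$$\sum_{\rm light}p_l\le2D/\epsilon^2,\qquad \sum_lw_l\le\frac{2\epsilon^2}{D}\sum_l\mu_l\le4\epsilon^2 .$$
With independent $\xi_l\sim\mathrm{Bernoulli}(p_l)$, define
$$\tilde u_0=x,\qquad \tilde u_l=\tilde u_{l-1}+(\xi_l/p_l)\,h_l(\tilde u_{l-1}),\qquad \tilde f(x)=\langle e_1,\mathcal N(\tilde u_L)\rangle .$$

**Step 3: Bound the error.** The variable $\xi_l/p_l-1$ is centered and independent of $\tilde u_{l-1}$. Therefore
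$$\mathbb E\|\tilde u_l-u_l\|^2\le(1+s_l)^2\,\mathbb E\|\tilde u_{l-1}-u_{l-1}\|^2+s_l^2(1/p_l-1)\,\mathbb E\|\tilde u_{l-1}\|^2 .$$
Set $a_l=\kappa_l^2\,\mathbb E\|\tilde u_l-u_l\|^2/\|u_l\|^2$. Using $\|u_l\|\ge(1-s_l)\|u_{l-1}\|$, $\|\tilde u\|^2\le2\|u\|^2+2\|\tilde u-u\|^2$ and $\kappa_{l-1}\ge1$, we obtain
$$a_l\le a_{l-1}+2w_l(1+a_{l-1}). \tag{5}$$
Thus $a_L\le e^{8\epsilon^2}-1\le16\epsilon^2$, and $\mathbb E\|\tilde f-f\|_S^2\le64\epsilon^2$. By Markov's inequality, some outcome has $\|\tilde f-f\|_S\le14\epsilon$ and keeps at most $6D/\epsilon^2$ light layers.

**Step 4: Count the outcomes.** Such a network has at most $J=\min\{L,8D/\epsilon^2\}$ blocks. It is determined by the pattern of heavy and light blocks, their matrices, and the scales of the light blocks. The original positions of the light blocks need not be recorded.

There are at most $2^{J+1}$ patterns. A light scale $s_l/p_l$ lies between $1$ and $2$ times $\epsilon^2(1-s_l)/(\kappa_l\sqrt D)$, so it takes at most $3+\log_2\kappa$ values. By (1),
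$$\log\kappa=\log\Bigl(1+2\sum_l\Lambda_l\Bigr)\le2\sum_l\log(1+\Lambda_l)\le2D.$$
Adding the net sizes from Step 1 proves (4).

**Step 5: Conclude.** Suppose $S$ is a shattered set of size $m$, and take a $1/4$-cover. Each labeling disagrees with the signs of some center in at most $m/4$ places. By Hoeffding's inequality, one center serves at most $2^me^{-m/8}$ labelings. So $m$ is at most $8$ times (4) at $\epsilon=1/88$.

The Rademacher bound is trivial if $M<D$. Otherwise it follows from (4) and Dudley's entropy integral, truncated at radius $M^{-1/2}$. ∎

**Remark (no normalization).** For the outputs $\langle e_1,u_L\rangle$, the capacity bound holds with $\Lambda_l$ replaced by $\Lambda_l^\circ=s_l\prod_{k\ne l}(1+s_k)$. Indeed, $\|u_{l-1}\|\le\prod_{k<l}(1+s_k)$ gives Step 1. It also gives (5) for $a_l=\prod_{k>l}(1+s_k)^2\,\mathbb E\|\tilde u_l-u_l\|^2$. In Step 4 there are now at most three light scales.

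## Appendix C. Programming the Residual Stream

By homogeneity, we may specify inputs and states up to a positive factor. Constants are read from input coordinates equal to $1$. We call the first coordinate $y$. If $y$ has the correct sign and $|y|$ is at least the norm of the other coordinates, the margin is at least $1/2$.

A *module of cost $\beta$* is a map $h(u)=V\sigma(Wu)$ with at most $N$ neurons and $\|V\|\|W\|\le\beta$. Layer $l$ can add any module of cost $s_l$ to the state. Unused layers have $V_l=0$.

**Lemma 5 (Operations).** Consecutive layers can perform the following operations exactly.

- (a) Add a module of cost $\beta$ that does not read the coordinates it writes, given total scale at least $\beta$.
- (b) Multiply one coordinate by $\rho>0$, given total scale at least $4|\log\rho|$.

A sequence of operations needs at most the sum of these amounts, plus $1/2$ per operation.

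*Proof.* For (a), divide the module among the layers in proportion to $s_l$. Its value does not change along the way. For (b), the map $t\mapsto\sigma(t)-\sigma(-t)$ has cost $2$. So layer $l$ can multiply a coordinate by any number in $[1-s_l/2,1+s_l/2]\supseteq[e^{-s_l/4},e^{s_l/4}]$. Finally, allocating layers greedily overshoots by at most $1/2$ per operation. ∎

Given $1<Q\le\kappa$, let $L_0$ be the last index with $\kappa_{L_0}\ge Q$. Call the layers up to $L_0$ the *head* and the others the *tail*. By (1), $\kappa_{L_0}<3Q$, and the tail has total scale at least $\log_9Q$. For a set $\mathcal W$ of head layers, define
$$\rho_j=\prod_{j<k\le L_0,\ k\notin\mathcal W}g_k,\qquad \lambda_l=s_l\rho_l .$$
We always have $\lambda_l\ge s_l$. If $\mathcal W$ has total scale at most $1$, then (1) also gives
$$\lambda_l\ge\frac{s_l\kappa_l}{9\kappa_{L_0}}\ge\frac{\Lambda_l}{54Q}. \tag{6}$$

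**Lemma 6 (Amplified writing).** Split the state as $(X,U)$. For $l\in\mathcal W$, let $G_l$ be a module of cost $\lambda_l$ that reads only $X$ and writes only $U$. There is a choice of head weights that maps $(X,U_0/\rho_0)$ to a positive multiple of
$$\Bigl(X,\ U_0+\sum_{l\in\mathcal W}G_l(X)\Bigr)$$
whenever $X$, $U_0$ and all partial sums $U_j=U_0+\sum_{l\in\mathcal W,\,l\le j}G_l(X)$ are entrywise nonnegative.

*Proof.* Layer $l\in\mathcal W$ adds $G_l/\rho_l$, which has cost $s_l$. Every other head layer has $W_l=I$ and a diagonal $V_l$, equal to $+1$ on $U$ and $-1$ on $X$. It maps a nonnegative state $(X,U)$ to $(1-s_l)(X,g_lU)$. By induction, the state after layer $j$ is proportional to $(X,U_j/\rho_j)$. ∎

## Appendix D. Strong Layers

**Proposition 7.** There is $C_0\ge1$ with the following property. If $N\ge16$ and $K\ge1$ layers have $\Lambda_l\ge e^B$, where $B\ge C_0\log(NK)$, then $\mathrm{Cap}(\mathcal H)\ge cN^2KB$.

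*Proof.* **Step 1: Choose the writing layers.** Take $Q=e^{B/2}$. The tail has total scale at least $B/5$. The $K$ given layers lie in the head, because $\kappa_l\ge\Lambda_l$. Split them according to whether $s_l\le1/K$, and let $\mathcal W$ be the larger part. Then $\lambda_l\ge1/K$ on $\mathcal W$. For the part with small scales this follows from (6), and for the other part from $\lambda_l\ge s_l$.

**Step 2: Encode the labels.** Put $n=\lfloor N/2\rfloor$, $J=n|\mathcal W|$ and $B'=\lfloor c_1B\rfloor$, with $c_1>0$ chosen below. For each $(i,j,t)\in[n]\times[J]\times[B']$, form an input that contains the basis vector $e_i\in\mathbb R^n$, the three scalars $1,j,t$, and four coordinates $w,v,o,y$ equal to zero. Pad it with zeros. Given labels $2b_{ijt}-1$ with $b_{ijt}\in\{0,1\}$, define $\theta_j\in[0,1]^n$ by
$$\theta_{j,i}=\sum_{t=1}^{B'}2b_{ijt}3^{-t},\qquad \theta_0=0 .$$

**Step 3: Retrieve a stored number.** For $k\in[J]$, the two-neuron expression
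$$\sigma\bigl(2(j-k)+1+\langle\theta_k-\theta_{k-1},e_i\rangle\bigr)-\sigma\bigl(2(j-k)+1\bigr)$$
equals $\theta_{k,i}-\theta_{k-1,i}$ if $k\le j$, and $0$ otherwise. Assign $n$ consecutive values of $k$ to each layer of $\mathcal W$, in order, and sum their expressions.

Each weight row has norm at most $3J$, so each sum is a module of cost $3NJ$. Multiply it by $\alpha=1/(3NJK)$ and write it to $w$. The partial sums are $\alpha\theta_{\min\{j,k\},i}\ge0$. By Lemma 6, the head ends with $w=\alpha\theta_{j,i}$.

**Step 4: Extract a digit.** In the tail, first multiply $w$ by $1/\alpha$. The function $\pi(w)=\sigma(3w-1)-\sigma(3w-2)$ is $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Repeat the following six operations $B'$ times:
$$v\leftarrow v+2\pi(w),\qquad v\leftarrow v/3,\qquad w\leftarrow3w,\qquad w\leftarrow w-2\pi(v),\qquad t\leftarrow t-1,$$
$$o\leftarrow o+\sigma(t+v)-\sigma(t)-\sigma(t-1+v)+\sigma(t-1).$$
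The first four move the leading ternary digit of $w$ to the front of $v$, and both numbers stay in $[0,1]$. The last adds $v$ to $o$ when the integer counter $t$ is zero, and adds nothing otherwise. At the end, $\pi(o)$ is the required bit.

Add $2\pi(o)-1$ to $y$. Then multiply $y$ by $J+B'+5$, which bounds the norm of the other coordinates.

**Step 5: Check the budget.** By Lemma 5, Step 4 needs total scale $C(B'+\log(NK))$. This is at most $B/5$ if $c_1$ is small and then $C_0$ is large. All $nJB'\ge cN^2KB$ inputs are shattered. ∎

## Appendix E. Weak Layers

Write $\odot$ for the entrywise product.

**Lemma 8 (Products of signs).** Let $1\le m<q$, $qn\le N$ and $0<\alpha\le1$. Let $R_0,\dots,R_m:\mathbb R^N\to\mathbb R^n$ be linear maps of norm at most $2$. There is a module of cost $8q^2$ that outputs $\alpha\,\varepsilon_1\odot\dots\odot\varepsilon_m$ whenever $R_0u=\mathbf 1$ and $R_iu=\alpha\varepsilon_i$ with $\varepsilon_i\in\{\pm1\}^n$.

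*Proof.* A product of $m$ signs is a function of their sum $t\in\{-m,-m+2,\dots,m\}$. Interpolate it linearly, with value $0$ for $t\le-m-2$. All slopes lie in $[-1,1]$, so the interpolant is $\sum_{j=0}^m\gamma_j\sigma(t+m+2-2j)$ with $|\gamma_j|\le2$. Use the module
$$\sum_{j=0}^m\gamma_j\,\sigma\Bigl(\sum_{i=1}^mR_iu+\alpha(m+2-2j)R_0u\Bigr).$$
It has $(m+1)n$ neurons, $\|W\|\le4(m+1)^{3/2}$ and $\|V\|\le2\sqrt{m+1}$. ∎

**Proposition 9.** There is $C_1\ge1$ with the following property. Let $q\ge16$ and $K=2^p$ be powers of two, with $q\ge\log_2(N^2K)$. Let $r\ge1$ be an integer with $q^{r+1}\le N$, and put $n=q^r$ and $Q=q^{C_1}$. Suppose that $\mathcal W$ is a set of layers with $\kappa_l\ge Q$ and total scale at most $1$. Suppose also that, in layer order, it splits into $K$ consecutive groups, each with $\sum\Lambda_l\ge Q^2/\sqrt K$. Then
$$\mathrm{Cap}(\mathcal H)\ge\frac{Kn^2}{4(2r)^r}.$$

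*Proof.* **Step 1: The code.** Index the coordinates of $\mathbb R^n$ by $\mathbb F_q^r$. For a polynomial $P$ in $r$ variables of total degree at most $q-2$, define the codeword $c(v)=(-1)^{\mathrm{Tr}\,P(v)}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$. We need three standard facts.

First, $\sum_{t\in\mathbb F_q}t^k=0$ for $0\le k\le q-2$. So $P$ sums to zero along every parametrized line, and
$$c(b)=\prod_{t\ne0}c(b+tv)\qquad\text{for all }b,v. \tag{7}$$

Second, for uniformly random $P$, any $q-1$ coordinates of $c$ are independent uniform signs. This holds because a product of $q-2$ affine functions can vanish at all but one of $q-1$ given points.

Third, evaluation on $\mathbb F_q^r$ is injective. So there is a set $I\subseteq\mathbb F_q^r$ on which the values of a random $P$ are independent and uniform, with
$$|I|=\binom{q-2+r}{r}\ge\frac{n}{(2r)^r}.$$

**Step 2: Addresses and memory.** Identify the additive group of $\mathbb F_q^r$ with a binary vector space. Let $\chi_b(v)=(-1)^{b\cdot v}$, and let $H=n^{-1/2}(\chi_b(v))_{b,v}$ be the orthogonal Hadamard matrix.

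An *address* is a pair $a=(a_0,\bar a)\in\mathbb F_q^r\times\mathbb F_2^p$. For $k\in\mathbb F_2^p$ put $\phi_k(a)=(-1)^{k\cdot\bar a}\chi_{a_0}$. We also number these $k$ from $1$ to $K$. The $nK\times nK$ matrix with rows $(\phi_k(a))_k/\sqrt{nK}$ is orthogonal.

Draw an independent uniform codeword $c_a$ for each address, and define
$$Y_k=\frac1{n\sqrt K}\sum_ac_a\phi_k(a)^\top,\qquad S_j(a)=\frac1{\sqrt K}\sum_{k\le j}Y_k\phi_k(a).$$
By orthogonality, $S_K(a)=c_a$.

**Step 3: Most draws have small norms.** We claim that, with probability at least $1/2$, for all $k,j,a$,
$$\|Y_k\|\le q,\qquad\|S_j(a)\|_\infty\le q,\qquad\|Hc_a\|_\infty\le q. \tag{8}$$

For the first bound we use matrix Bernstein [16, Theorem 1.6]. It states that if independent centered $n\times n$ matrices $Z_a$ satisfy $\|Z_a\|\le1$, $\|\sum_a\mathbb EZ_aZ_a^\top\|\le1$ and $\|\sum_a\mathbb EZ_a^\top Z_a\|\le1$, then
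$$\mathbb P\Bigl(\Bigl\|\sum_aZ_a\Bigr\|\ge q\Bigr)\le2n\exp\Bigl(-\frac{q^2/2}{1+q/3}\Bigr).$$
For $q\ge16$ this is at most $2ne^{-q}$. The summands of $Y_k$ are centered and have norm $K^{-1/2}$. Both variance sums equal the identity, since $\mathbb Ec_ac_a^\top=I_n$ and $\sum_a\phi_k(a)\phi_k(a)^\top=nKI_n$.

For the second bound, write $S_j(a)=\sum_{a'}\Pi_{aa'}c_{a'}$, where $\Pi_{aa'}=\frac1{nK}\sum_{k\le j}\langle\phi_k(a),\phi_k(a')\rangle$. The matrix $\Pi$ is an orthogonal projection, so $\sum_{a'}\Pi_{aa'}^2\le1$. By Hoeffding's inequality, each coordinate of $S_j(a)$ exceeds $q$ in absolute value with probability at most $2e^{-q^2/2}\le2e^{-2q}$.

For the third bound, $(q-1)$-wise independence shows that each coordinate of $Hc_a$ has the $(q-2)$-th moment of a normalized sum of independent signs. This moment is at most $q^{(q-2)/2}$. So the coordinate exceeds $q$ in absolute value with probability at most $q^{-(q-2)/2}\le e^{-q}$.

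The total failure probability is at most $2nKe^{-q}+2(nK)^2e^{-2q}+n^2Ke^{-q}$. This is below $1/2$, because $n^2K\le2^q$ and $q\ge16$.

**Step 4: Retrieve a codeword.** Fix a draw satisfying (8). For each address $a$ and each $b\in I$, form an input with the following registers of length $n$:

- a constant register $\mathbf 1$;
- address registers $\mathbf 1+\chi_{a_0}$ and $\mathbf 1+(-1)^{\bar a_i}\mathbf 1$ for $i\le p$;
- a query register $\mathbf 1+\chi_b$;
- work registers $U=\mathbf 1/\rho_0$ and $U'=0$.

Together with $y=0$, these use $(p+5)n+1\le qn$ coordinates. The remaining coordinates are zero. The inputs are nonnegative and do not depend on the codewords.

The vector $\phi_k(a)$ is a product of at most $p+1<q$ sign vectors, each read by a map of norm $\sqrt2$. By Lemma 8 and (8), a module of cost $8q^2/\sqrt K$ computes $Y_k\phi_k(a)/(q\sqrt K)$.

By (6), group $k$ has $\sum\lambda_l\ge Q/(54\sqrt K)$, which exceeds this cost for large $C_1$. Divide the module among the layers of the group in proportion to $\lambda_l$, and write it to $U$. With $U_0=\mathbf 1$, each partial sum is a convex combination of $\mathbf 1+S_{k-1}(a)/q$ and $\mathbf 1+S_k(a)/q$, where $S_0=0$. It is nonnegative by (8). By Lemma 6, the head ends with
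$$U=\mathbf 1+c_a/q .$$

**Step 5: Decode in the tail.** The vector $Z=H(U-\mathbf 1)$ lies in $[-1,1]^n$ by (8). Hence
$$\chi_b\odot Z=\sigma(Z+\chi_b)+\sigma(-Z-\chi_b)-\sigma(\mathbf 1).$$
Add $H(\chi_b\odot Z)$ to $U'$, using $3n$ neurons and cost $O(1)$. Multiplication by a character in the Fourier domain is a translation, so $U'(v)=c_a(b+v)/q$.

For $t\ne0$, the map $U'\mapsto(U'(tv))_v$ permutes coordinates. Apply Lemma 8 to these $q-1$ maps with $\alpha=1/q$. By (7), the result is $c_a(b)\mathbf 1/q$. Take its inner product with $\mathbf 1/(8q^2\sqrt n)$ and add it to $y$. This has cost $1$ and gives $y=\sqrt n\,c_a(b)/(8q^3)$.

Finally, multiply $y$ by $16q^4$. Then $|y|=2q\sqrt n$, while the other coordinates have norm at most $2\sqrt{qn}$. By Lemma 5, the three operations need total scale $O(\log q)$. The tail provides this for large $C_1$.

**Step 6: Pass to a shattered set.** There are $m=nK|I|$ inputs, and their labels $c_a(b)$ are independent uniform signs. By Step 3, at least $2^{m-1}$ labelings are realized with margin $1/2$. The Sauer–Shelah lemma gives a shattered subset of size at least $(m-1)/2\ge m/4$. ∎

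## Appendix F. Proof of Theorem 2

Take $A$ large. Then $N\ge16$, $\omega\ge4$ and $\Phi(D)=D$. Put $P=(ND)^{C_0}$, and call a layer *strong* if $\Lambda_l\ge P$ and *weak* otherwise. One of the two types contributes at least $D/2$ to $\Phi(D)$.

**Case 1: Strong layers contribute at least half.** Each contributes between $1$ and $2\log\Lambda_l$, so there are at most $D$ of them. Sort their values $\log\Lambda_l$ as $B_1\ge B_2\ge\cdots$. Then
$$D/4\le\sum_kB_k\le(1+\log D)\max_k kB_k .$$
At a maximizing index $K$ we have $B_K\ge C_0\log(ND)\ge C_0\log(NK)$. Proposition 7 gives $\mathrm{Cap}(\mathcal H)\ge cN^2D/\omega$.

**Case 2: Weak layers contribute at least half.**

*Step 1: Mass and total scale.* A weak layer contributes at most $C\omega\mu_l$, so the weak layers have total mass at least $cD/\omega$. They also satisfy $\Lambda_l\le P\mu_l$, so their sensitivities sum to at most $2PD$.

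Since $s_l\le\Lambda_l/\kappa_l$, the weak layers with $\kappa_l\ge2PD$ have total scale at most $1$. The layers with $\kappa_l<2PD$ form a final segment, whose total scale is at most $\frac12\log(6PD)$ by (1). So the weak layers have total scale at most $C\omega$.

*Step 2: Select the writing layers.* Let $q$ be the least power of two that is at least $(4\omega)^{1/\eta}$, and put $Q=q^{C_1}$. By (1), the layers with $\kappa_l<Q$ have total sensitivity at most $2Q$, and hence mass at most $2Q\sqrt D$. Since $D\ge A\omega^A$, discarding them removes at most half of the weak mass.

Split the remaining weak layers greedily into $O(\omega)$ sets of total scale at most $1$. One of these sets has mass $\mu\ge cD/\omega^2$.

*Step 3: Form the groups.* Let $K$ be the largest power of two not exceeding $\mu^2/(4Q^4D)$. Then $K\ge cD/(\omega Q)^4\ge1$. Since $\mu\le2D$, we also have $K\le\mu/2\le D$.

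Scan the chosen set in layer order, and close a group as soon as its mass reaches $\mu/(2K)$. Each group has mass at most $\mu/(2K)+1\le\mu/K$, so at least $K$ groups are closed. Let $\mathcal W$ be the union of the first $K$. Each group satisfies
$$\sum\Lambda_l\ge\frac{\mu}{2K\sqrt D}\ge\frac{Q^2}{\sqrt K}.$$

*Step 4: Apply Proposition 9.* We have $q\ge4\omega\ge\max\{16,\log_2(N^2K)\}$. Let $r$ be the largest integer with $q^{r+1}\le N$. Then $r\ge1$ because $N\ge A\omega^A$, and $n=q^r>N/q^2$. Also $2r\le4\omega\le q^\eta$, so $(2r)^r\le N^\eta$. Hence
$$\mathrm{Cap}(\mathcal H)\ge\frac{c\,N^{2-\eta}D}{(\omega Qq)^4}.$$
The denominator is bounded by a power of $\omega$ that depends only on $\eta$. ∎

## Appendix G. Proof of Corollary 3

We use two general estimates:
$$D\le\max\Bigl\{1,\Bigl(\sum_l\Lambda_l\Bigr)^2\Bigr\}\le\kappa^2,\qquad D\le2L\log(2\kappa)+L\log L. \tag{9}$$
The first follows from $\log(1+t)\le t$ and (1). The second follows from $\Phi(D)\le L\log(2\kappa)+\frac L2\log D$ and $\log D\le\log L+D/L$.

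**(a)** Here $\kappa\le9$, so $D$ is bounded. Apply Theorem 1.

**(b)** Write $s=\tau\log L/L$. Then $\log\kappa=2sL+O(s^3L)$, so $\kappa^2=\Theta(L^{4\tau})$. The first $\lfloor1/s\rfloor$ layers have $\Lambda_l\ge s\kappa/9$, so (2) gives $D\ge c\min\{1/s,\kappa^2\}$. Together with (9), this shows $D=L^{\min\{1,4\tau\}+o(1)}$. Apply Theorems 1 and 2, with $\eta$ arbitrarily small.

Without normalization, $\sum_l\Lambda_l^\circ\le sLe^{sL}=L^{\tau+o(1)}$. The remark in Appendix B then gives the stated bound.

**(c)** The first $\lfloor L/2\rfloor$ layers have $\Lambda_l\ge se^{sL}\ge e^{sL/2}$. Proposition 7 gives the lower bound. By (9), $D\le CsL^2$, and hence $L\log2D\le CsL^2$. Theorem 1 gives the upper bound.

**(d)** We have $\prod_{k\le l}\frac{4k+1}{4k-1}=\Theta(\sqrt l)$. For $s_l=1/(4l)$ this gives $\Lambda_l=\Theta(\sqrt L\,l^{-3/2})$. So $\Phi(t)=\Theta((Lt)^{1/3})$ for $1\le t\le L$, and $D=\Theta(\sqrt L)$.

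In reverse order, the $j$-th layer from the top has sensitivity $\Theta(j^{-1/2})$. So $\Phi(t)\le C\sqrt{Lt}$ for all $t$, with a matching lower bound for $t\le L$, and $D=\Theta(L)$. Theorems 1 and 2 complete both cases. ∎

## Appendix H. Proof of Theorem 4

We adapt the classical biased-coin argument.

**Step 1: The instance.** Let $m=\min\{M,\mathrm{Cap}(\mathcal H)\}$ and take shattered points $x_1,\dots,x_m$. Choose $f^*_{\rm old}$ with $f^*_{\rm old}(x_i)\ge1/2$ for all $i$. Each $h_l$ is a contraction, so $u\mapsto u+h_l(u)$ is a bijection. Hence some input $x_*$ has final state $e_2$ under the old model.

Let $\ell(f,y)$ be $1/2-2yf$ clipped to $[0,1]$. Give $(x_*,+1)$ a small probability $\zeta>0$. With the remaining probability, draw $x_i$ uniformly and label it $+1$ with probability $(1+\beta)/2$, where $\beta=\frac1{12}\sqrt{m/M}$.

**Step 2: A descent direction exists.** Give the new block, of scale $s$, the weights $W=I$ and $V=t\,e_1e_2^\top$. Its output at $x_*$ is $st/\sqrt{1+s^2t^2}$. For small $t$, the loss at every $x_i$ is unchanged. The population risk therefore has derivative $-2s\zeta<0$ at $t=0$, which is Condition 1.

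**Step 3: Many majorities are wrong.** Condition on $x_*$ not being sampled, and let $X_i$ be the sum of the labels observed at $x_i$. With unbiased labels we would have $\mathbb EX_i^2=M/m\ge1$ and $\mathbb EX_i^4\le4(M/m)^2$. Cauchy–Schwarz and symmetry would then give $\mathbb P(X_i<0)\ge1/8$.

The bias changes the law of $X_i$ by relative entropy at most $\beta^2M/m=1/144$. By Pinsker's inequality, $\mathbb P(X_i<0)\ge1/16$. So with probability at least $1/32$, at least $m/32$ points have a negative majority.

**Step 4: Compare the risks.** The class $\mathcal H_{\rm new}$ contains $\mathcal H_{\rm old}$, so it shatters the $x_i$. Every empirical risk minimizer therefore has $f(x_i)\le-1/4$ at each point with a negative majority. At such a point its conditional risk exceeds that of $f^*_{\rm old}$ by $\beta$. The old model is optimal at all the $x_i$, so
$$R(f_{\rm new})-R(f^*_{\rm old})\ge(1-\zeta)\beta/32-\zeta/2 .$$
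For small enough $\zeta$, the right side is at least $\beta/64$, and the event has probability at least $(1-\zeta)^M/32\ge1/40$. ∎
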